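# Sharp Convergence Rates of Inertial Primal-Dual Dynamics in Hilbert Spaces under a First-Order Condition on the Damping

Claude

*Autonomous unpublished manuscript*

**Abstract.** He, Hu and Fang proved that an inertial primal-dual system for linearly constrained separable convex problems reduces the Lagrangian gap at the rate $p(t)^{-2\beta}$, where $p=\exp\int\gamma$. Their damping $\gamma$ is nonincreasing and satisfies $\ddot\gamma\ge2\beta^2\gamma^3$ with $\beta\le1/3$. We determine what remains when only the consequence $\dot\gamma\le-\beta\gamma^2$ is assumed. In Hilbert spaces, the best exponent valid for all such dampings is exactly $\min\{2\beta,1/2\}$. An explicit averaged extrapolation attains it, and no extrapolation does better. For log-periodic $C^2$ dampings, the condition $\ddot\gamma\ge\frac29\gamma^3$ is necessary and sufficient for the rate $p^{-2/3}$ in Hilbert spaces. In finite dimension, the first-order condition still gives every exponent below $\min\{2\beta,2/3\}$, with constants that depend on the problem.

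## 1. Introduction

### 1.1. Problem statement

Let $f$ and $g$ be convex $C^1$ functions on real Hilbert spaces, and let $A$ and $B$ be bounded linear operators. We consider

$$\min\ f(x)+g(y)\qquad\text{s.t.}\quad Ax+By=b. \tag{1.1}$$

We assume that the augmented Lagrangian

$$\mathcal L(x,y,\lambda)=f(x)+g(y)+\langle\lambda,Ax+By-b\rangle+\tfrac12\|Ax+By-b\|^2$$

has a saddle point $(x^*,y^*,\lambda^*)$. He, Hu and Fang [9] introduced the dynamic

$$\begin{cases}\ddot x+\gamma\dot x=-\nabla_x\mathcal L(x,y,\lambda+\delta\dot\lambda),\\ \ddot y+\gamma\dot y=-\nabla_y\mathcal L(x,y,\lambda+\delta\dot\lambda),\\ \ddot\lambda+\gamma\dot\lambda=\nabla_\lambda\mathcal L(x+\delta\dot x,y+\delta\dot y,\lambda).\end{cases} \tag{1.2}$$

The *damping* $\gamma$ and the *extrapolation* $\delta$ are positive continuous functions on $[t_0,+\infty)$, with $t_0>0$. A *trajectory* is a $C^2$ solution on this interval. Put

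$$p(t)=\exp\int_{t_0}^t\gamma,\qquad G(t)=\mathcal L(x(t),y(t),\lambda^*)-\mathcal L(x^*,y^*,\lambda^*).$$

The general rate theorem of [9, Section 2] is set in Euclidean spaces. It takes $\gamma$ nonincreasing, with $\int^\infty\gamma=+\infty$ and

$$\ddot\gamma\ge2\beta^2\gamma^3 \tag{S$_\beta$}$$

for some $\beta\in(0,\frac13]$. For $\delta=1/(\beta_0\gamma)$ with $\beta_0\in[2\beta,1-\beta]$, it gives $G=O(p^{-2\beta})$. The implied constant is an initial energy and does not involve the dimension.

By Lemma A.1, these hypotheses imply the first-order condition

$$\dot\gamma\le-\beta\gamma^2, \tag{F$_\beta$}$$

which says that $p^\beta$ is concave. For $\gamma=\alpha/t$, both conditions reduce to $\alpha\beta\le1$. In general, (S$_\beta$) is much more restrictive. For instance, it forces $\gamma$ to be convex.

We ask whether the second derivative is really needed. The answer depends on $\beta$ and on whether the dimension is fixed. We allow every choice of $\delta$, so our lower bounds cannot be avoided by retuning the extrapolation.

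### 1.2. Historical presentation

For unconstrained minimization, (1.2) reduces to

$$\ddot x+\gamma(t)\dot x+\nabla\varphi(x)=0. \tag{1.3}$$

With $\gamma=\alpha/t$, Su, Boyd and Candès [13] obtained the rate $O(t^{-2})$ for $\alpha\ge3$. The rate $O(t^{-2\alpha/3})$ for $\alpha<3$ is due to Attouch, Chbani and Riahi [6] and to Apidopoulos, Aujol and Dossal [1].

Cabot, Engler and Gadat [8, Proposition 3.6] studied (1.3) under (F$_\beta$). For convex *coercive* $\varphi$ they proved the rate $O(p^{-\min\{\beta,2/3\}})$, using the boundedness of the trajectory. Attouch and Cabot [2] treated general dampings with $\int^\infty1/p<+\infty$ through the nonlocal function $p(t)\int_t^\infty1/p$. Condition (S$_\beta$) comes from Attouch, Cabot, Chbani and Riahi [3], who derived from it the rate $O(p^{-2\beta})$ for (1.3).

For constrained problems, Zeng, Lei and Chen [14] considered $\gamma=\alpha/t$, and [9] carried (S$_\beta$) over to (1.2). Attouch, Chbani, Fadili and Riahi [4] gave a general system of sufficient conditions on the coefficients in Hilbert spaces. One of these conditions again involves second derivatives. Power-type coefficients were studied further in [10]. For $\gamma=\alpha/t$ with $\alpha\ge3$ and suitable $\delta$, Boţ and Nguyen [7] proved the feasibility rate $O(t^{-2})$. He, Huang, Xiao and Fang [11] improved it to $o(t^{-2})$ in finite dimension for $\alpha>3$.

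We know of no earlier result showing that (S$_\beta$) is needed, or identifying the best rate under (F$_\beta$) alone.

### 1.3. Organization

In Section 2, we assume (F$_\beta$) with $\beta\le\frac14$ and construct an extrapolation that gives the dimension-free rate $p^{-2\beta}$.

In Section 3, we construct problems in $\ell^2$ with Lipschitz gradients. They show that, for any $\beta$, condition (F$_\beta$) guarantees no rate better than $p^{-1/2}$. They also show that a log-periodic $C^2$ damping loses the rate $p^{-2/3}$ as soon as it violates (S$_{1/3}$) at one point.

In Section 4, we prove that in finite dimension (F$_\beta$) gives every exponent below $\min\{2\beta,\frac23\}$. The optimal exponent under (F$_\beta$) therefore depends on the setting when $\beta>\frac14$.

## 2. Asymptotic properties of (1.2) with an averaged extrapolation

Write $z=(x-x^*,y-y^*)$, $\nu=\lambda-\lambda^*$ and $w=(z,\nu)$. Define the linear operator $M$ by $Mz=Ax+By-b$, and the skew operator $J$ by $Jw=(M^*\nu,-Mz)$.

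We regard the gap $G$ as a convex function of $w$. It depends only on $z$ and satisfies $G(0)=0$ and $G\ge\frac12\|Mz\|^2$.

For a comparison point $\bar w$, put

$$u=w-\bar w,\qquad G_{\bar w}(w)=G(w)-G(\bar w)+\langle J\bar w,w\rangle.$$

Then $G_{\bar w}$ is convex and vanishes at $\bar w$, and (1.2) reads

$$\ddot u+\gamma\dot u+\nabla G_{\bar w}(w)+J(u+\delta\dot u)=0. \tag{2.1}$$

Given a positive function $a\in C^2$ with $\dot a=a/\delta$ and a function $d\in C^1$, consider the energy

$$\mathcal E=a\Big(G_{\bar w}+\tfrac12\|\dot u\|^2\Big)+\dot a\langle u,\dot u\rangle+\tfrac d2\|u\|^2 .$$

Its derivative contains $\ddot u$ only through $\langle a\dot u+\dot au,\ddot u\rangle=\dot a\langle u+\delta\dot u,\ddot u\rangle$. The term with $J$ therefore cancels, and

$$\dot{\mathcal E}=-\dot a\,\mathcal B-\big(a\gamma-\tfrac32\dot a\big)\|\dot u\|^2+(\ddot a-\gamma\dot a+d)\langle u,\dot u\rangle+\tfrac{\dot d}2\|u\|^2. \tag{2.2}$$

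Here $\mathcal B=\langle\nabla G_{\bar w},u\rangle-G_{\bar w}$, which is nonnegative by convexity.

Energies of this form are used in [3, 4, 9], with $d$ chosen to cancel the mixed term. This choice is the source of the second derivative of $\gamma$. We keep the mixed term and absorb it into a square.

Let $\gamma\in C^1$ satisfy (F$_\beta$). Set $\alpha=1/\beta$ and $P=p^\beta$, and introduce the clock

$$s(t)=s_0+\int_{t_0}^tP,\qquad s_0=\frac1{2\beta\gamma(t_0)}.$$

Let $U(s)$ be $p^{2\beta}$, written as a function of $s\in[s_0,+\infty)$. Then

$$U'=2\dot P>0,\qquad U''=2\ddot P/P\le0,\qquad U(s_0)=s_0U'(s_0)=1.$$

Hence $\kappa:=sU'/U\in(0,1]$. We define

$$a(s)=\int_1^\infty U(\rho s)\,\frac{8\,d\rho}{(4\rho-3)^3},\qquad \delta(t)=\frac{a(s(t))}{P(t)\,a'(s(t))}. \tag{2.3}$$

Thus $\dot a=a/\delta$. The kernel in (2.3) has mass $1$ and mean $\frac54$, so

$$U\le a\le\tfrac54U,\qquad 0<a'\le\tfrac54U'. \tag{2.4}$$

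**Theorem 2.1.** *Let $0<\beta\le\frac14$, let $\gamma\in C^1$ satisfy* (F$_\beta$)*, and let $\delta$ be given by (2.3). Then every trajectory of (1.2) satisfies:*

- (a) *for all $t\ge t_0$,*
$$G(t)+\tfrac1{12}\|\dot w(t)\|^2\le p(t)^{-2\beta}\Big(\tfrac54G(t_0)+\|\dot w(t_0)\|^2+\gamma(t_0)^2\|w(t_0)\|^2\Big);$$
- (b) $\|Ax(t)+By(t)-b\|=O(p(t)^{-2\beta})$;
- (c) $|f(x(t))+g(y(t))-f(x^*)-g(y^*)|=O(p(t)^{-2\beta})$.

*Proof.* **Step 1: choice of $d$.** Let $\mu$ be the finite positive measure on $[s_0,+\infty]$ with density $-U''$ and an atom of mass $U'(+\infty)$ at $+\infty$. For a function $h$ of $\xi\in[0,1]$, put

$$[h](s)=\int_{(s,+\infty]}h(s/\tau)\,\mu(d\tau).$$

Then $[1]=U'$. If $h\in C^1$ and $h(1)=0$, then $s[h]'=[\xi h']$.

With $L=4-3\xi$, define

$$h_1=\tfrac43(1-L^{-2}),\qquad h_2=16(1-\xi)L^{-3},\qquad h_3=\tfrac{\alpha-1}2h_1-\big(1-\tfrac\xi2\big)h_2 .$$

All three functions vanish at $\xi=1$, and

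$$h_1'=-8L^{-3},\qquad h_2'=16(5-6\xi)L^{-4}.$$

We have $0\le h_2\le1$, because $L^3=(\frac12+\frac12+3(1-\xi))^3\ge\frac{81}4(1-\xi)$.

We also have $h_3\ge0$. Indeed, $\alpha\ge4$ and $\frac32h_1=6(1-\xi)(L+1)L^{-2}$, while $6L(L+1)\ge12L\ge16-8\xi$.

Since $\int_1^{1/\xi}8\rho(4\rho-3)^{-3}d\rho=h_1(\xi)$, Fubini's theorem gives $a'=[h_1]$. In particular $a\in C^2$. We take

$$d=\frac Us[h_2]+U'[h_3].$$

**Step 2: $\mathcal E$ is nonincreasing.** We use

$$\gamma=\frac{\alpha U'}{2P},\qquad \dot a=Pa',\qquad \ddot a=\tfrac12U'a'+Ua''$$

to estimate the three coefficients in (2.2).

First, $a\ge U$ and $\alpha\ge4$ give

$$a\gamma-\tfrac32\dot a\ge P\big(2U'-\tfrac32a'\big)=P\,[2L^{-2}].$$

Second,

$$\ddot a-\gamma\dot a+d=\frac Us\Big[\xi h_1'+h_2-\kappa\big(1-\tfrac\xi2\big)h_2\Big]=\frac Us\Big[(1-\kappa)\frac{8(2-3\xi)}{L^3}-\kappa\frac{8\xi^2}{L^3}\Big].$$

Third, we differentiate $d$ and discard the term $U''[h_3]\le0$. Since $h_1'\le0$, we have $h_2'+h_3'\le\frac32h_1'+\frac12(\xi h_2)'$. Therefore

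$$\begin{aligned}\frac{s^2d'}U&\le\big[-(1-\kappa)(h_2-\xi h_2')+\kappa\xi(h_2'+h_3')\big]\\&\le-\Big[(1-\kappa)\frac{16(2-3\xi)^2}{L^4}+\kappa\frac{4\xi(4-5\xi+6\xi^2)}{L^4}\Big].\end{aligned}$$

Put $v=Pu/s$. Substituting these estimates into (2.2) gives

$$\dot{\mathcal E}\le-P\,[(1-\kappa)Q_0+\kappa Q_1],$$

where

$$Q_0=\frac2{L^2}\Big\|\dot u-\frac{2(2-3\xi)}Lv\Big\|^2,$$

$$Q_1=\frac2{L^2}\Big\|\dot u+\frac{2\xi^2}Lv\Big\|^2+\frac{2\xi(4-5\xi+6\xi^2-4\xi^3)}{L^4}\|v\|^2 .$$

The cubic equals $1+(1-\xi)(3-2\xi+4\xi^2)$, which is positive on $[0,1]$. Hence $\dot{\mathcal E}\le0$ for every $\bar w$.

**Step 3: the rates.** From $U/s\ge U'$ we get $d\ge\frac32U'a'$. By (2.4), it follows that $ad\ge\frac65\dot a^2$. Minimizing the quadratic part of $\mathcal E$ over $u$ yields

$$\mathcal E\ge a\big(G_{\bar w}+\tfrac1{12}\|\dot w\|^2\big).$$

At $t_0$ we have $a\le\frac54$, $\dot a\le\frac58\gamma$ and

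$$d\le\big(\tfrac58(\alpha-1)+1\big)\frac{4\gamma^2}{\alpha^2}\le\gamma^2 .$$

Taking $\bar w=0$ proves (a).

Next take $\bar w=(0,\bar\nu)$ with $\|\bar\nu\|\le1$, so that $G_{\bar w}=G+\langle\bar\nu,Mz\rangle$. The initial energies are bounded by a constant $C$ independent of $\bar\nu$. Thus $a\langle\bar\nu,Mz\rangle\le C$, and (b) follows by maximizing over $\bar\nu$.

Finally, the objective residual equals $G-\langle\lambda^*,Mz\rangle-\frac12\|Mz\|^2$, which gives (c). ∎

**Remark 2.2.** Varying the multiplier to obtain (b) is the device of [4, 7]. For $\gamma=\alpha/t$ with $\alpha\ge4$ and $\beta=1/\alpha$, the function $U$ is linear and (2.3) gives the usual $\delta=t/2$. In general, (2.3) uses future values of $\gamma$. These are available because the damping is prescribed in advance.

## 3. Lower bounds valid for every extrapolation

The examples are built from the motion of a damped projectile. Given $s<t$, there is exactly one $q>0$ for which the solution of

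$$\ddot u+\gamma\dot u=-q,\qquad u(s)=0,\quad\dot u(s)=1,$$

satisfies $u(t)=0$. Put

$$I_\pm=\iint_{s<\sigma<\tau<t}\Big(\frac{p(\tau)}{p(\sigma)}\Big)^{\pm1}d\sigma\,d\tau .$$

Integration gives $q=p(s)I_-^{-1}\int_s^t1/p$. The landing speed $-\dot u(t)$ is

$$r(s,t)=\frac{p(s)}{p(t)}\,\frac{I_+}{I_-}. \tag{3.1}$$

The next proposition realizes a sequence of such flights with one smooth convex function. As in classical worst-case constructions [12, Section 2.1.2], each stage uses new coordinates.

**Proposition 3.1.** *Let $t_0\le t_1<t_2<\cdots$, $T_k=t_{k+1}-t_k$ and $m_k=t_k+T_k/2$. Suppose that $\sum1/T_k<+\infty$ and that $\gamma\le K/T_k$ on $[t_k,t_{k+1}]$ for a constant $K$.*

*Then there is a convex function $\varphi$ on $\ell^2$, with $3$-Lipschitz gradient and $\min\varphi=\varphi(0)=0$, such that the problem*

$$\min\ \varphi(x)+\varphi(y)\qquad\text{s.t.}\quad x-y=0 \tag{3.2}$$

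*has the following property. One and the same curve is a trajectory of (1.2) for every $\delta$, and along it, for some $c>0$ and all large $n$,*

$$G(m_n)\ge c\prod_{k<n}r(t_k,t_{k+1})^2 .$$

*Proof.* If $x(\cdot)$ solves (1.3), then $(x,x,0)$ solves (1.2) for (3.2), whatever $\delta$ is. Its gap relative to the saddle point $0$ is $2\varphi(x)$. It therefore suffices to construct $\varphi$ and $x(\cdot)$.

The constants implicit in $O$ and $\asymp$ depend only on $K$. After discarding finitely many $t_k$ and relabelling, we may assume that all $T_k$ are sufficiently large in terms of $K$. On each $[t_k,t_{k+1}]$, the function $p$ varies by a factor at most $e^K$.

Let $e_0,e_1,e_1',e_2,e_2',\dots$ be an orthonormal basis, and write $x_k=\langle x,e_k\rangle$. For $k\ge1$, set

$$\varepsilon_k=\Big(\frac{32e^K}{T_k}\Big)^{1/2},\qquad \ell_k=\sqrt{1-\varepsilon_k^2}\,e_k+\varepsilon_ke_k',\qquad n_k=\cos\omega_k\,e_{k-1}+\sin\omega_k\,\ell_k .$$

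Define

$$\varphi(x)=\sum_{k\ge1}\Big(\tfrac12\min\{\langle n_k,x\rangle,0\}^2+\psi_k(x_k)\Big),\qquad \psi_k(u)=\int_0^u\min\{(\sigma-c_k)_+,q_k\}\,d\sigma .$$

The parameters $\omega_k\in(0,\frac\pi2)$, $c_k\ge0$ and $q_k>0$ are chosen below. For any choice,

$$\sum_k\langle n_k,x\rangle^2\le\sum_k\big(x_{k-1}^2+\langle\ell_k,x\rangle^2\big)\le2\|x\|^2,$$

so $\varphi$ has the stated properties. We call the first term in the $k$th summand *wall $k$*.

We build a curve on which one term of $\varphi$ acts at a time, and then check that the other terms exert no force. Start from $x(t_1)=0$ and $\dot x(t_1)=-e_0$, with free damped motion before $t_1$. The induction hypothesis at $t_k$ is:

- $x_{k-1}=0$ and $\dot x_{k-1}=-v_k<0$;
- the positions and velocities along $e_j$ and $e_j'$ vanish for all $j\ge k$.

**Step 1: the rebound.** From $t_k$ on, let wall $k$ act. It affects only the plane spanned by $e_{k-1}$ and $\ell_k$.

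The coordinate $\chi=\langle n_k,x\rangle$ solves $\ddot\chi+\gamma\dot\chi+\chi=0$, with $\chi(t_k)=0$ and $\dot\chi(t_k)=-v_k\cos\omega_k$. Since $\gamma=O(1/T_k)$, it first returns to zero at a time $t_k'\le t_k+4$, with

$$\dot\chi(t_k')=\rho\,v_k\cos\omega_k,\qquad\rho=1+O(1/T_k).$$

By linearity, $t_k'$ and $\rho$ do not depend on $\omega_k$.

Along $-\sin\omega_k\,e_{k-1}+\cos\omega_k\,\ell_k$ the motion is free. The velocity $v_k\sin\omega_k$ in this direction is multiplied by $\rho'=p(t_k)/p(t_k')$.

Choose $\tan^2\omega_k=\rho/\rho'$. Then the velocity in the plane at $t_k'$ is exactly $v_k\sqrt{\rho\rho'}\,\ell_k$. In particular, $x_{k-1}$ stays constant from $t_k'$ on.

During the rebound, the speed in the plane is at most $v_k$, because the mechanical energy decreases. We have $x_{k-1}\le0$, since $\chi\le0$ and the free coordinate is nonnegative. Also $\langle\ell_k,x\rangle$ is nondecreasing, since it starts at rest and the force on it is nonnegative. Put $c_k=x_k(t_k')$. Then

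$$-4v_k\le x_{k-1}\le0\quad(t\ge t_k),\qquad 0\le x_k\le c_k\le4v_k\quad(t_k\le t\le t_k'). \tag{3.3}$$

**Step 2: the flight.** On $[t_k',t_{k+1}]$, let $\psi_k$ act. Write $T=T_k$ and $u=x_k$. With a slope $q$ still to be chosen,

$$\ddot u+\gamma\dot u=-\min\{(u-c_k)_+,q\},\qquad u(t_k')=c_k,\qquad \dot u(t_k')=v,$$

where $v=v_k(1+O(1/T))$.

Let $\bar u$ be the projectile launched from $0$ at $t_k'$ with speed $v$ and landing at $t_{k+1}$. Its slope is $\bar q\asymp v/T$.

Suppose that $q\in[\bar q,2\bar q]$ and $u(t_{k+1})\ge0$. The force is $O(v/T)$, so $u$ reaches a height of order $vT$ within a time of order $T$. Moreover $p\dot u$ is nonincreasing, so $u$ is concave in the variable $\int dt/p$. Hence, for some $c'=c'(K)>0$,

$$u(t)\ge c'v\min\{t-t_k',\,t_{k+1}-t\}. \tag{3.4}$$

As $c_k+q=O(v)$, the force equals $-q$ outside a set of measure $O(1)$. Variation of constants then gives

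$$u(t_{k+1})=-(q-\bar q)I_-+O(v),$$

$$\dot u(t_{k+1})=\dot{\bar u}(t_{k+1})+O\big((q-\bar q)T+v/T\big).$$

Here $I_-\asymp T^2$ refers to the interval $[t_k',t_{k+1}]$. The assumption $u(t_{k+1})\ge0$ therefore forces $q-\bar q=O(v/T^2)$.

Consequently, $q=2\bar q$ gives $u(t_{k+1})<0$. On the other hand, $q=\bar q$ gives $u\ge\bar u$, so $u(t_{k+1})\ge0$. By continuity, some $q_k\in[\bar q,2\bar q]$ gives $u(t_{k+1})=0$.

By (3.1), $r(t_k',t_{k+1})=r(t_k,t_{k+1})(1+O(1/T))$, and both numbers are $\asymp1$. Thus

$$v_{k+1}:=-\dot u(t_{k+1})=v_k\,r(t_k,t_{k+1})\big(1+O(1/T_k)\big). \tag{3.5}$$

This restores the induction hypothesis. Energy decay gives $v_{k+1}\le v_k$, and (3.4) gives $\psi_k(x_k(m_k))\ge c''v_k^2$ with $c''=c''(K)>0$.

**Step 3: the other terms are inactive.** By (3.3), $x_k\le c_k$ outside the $k$th flight. Hence $\psi_k$ exerts no force there.

Before $t_k$, we have $\langle\ell_k,x\rangle=0$ and $x_{k-1}\ge0$. Hence wall $k$ exerts no force before $t_k$.

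After $t_k'$, the coordinate $x_{k-1}$ is constant, and

$$\frac{\langle n_k,x(t)\rangle}{\sin\omega_k}=\sqrt{1-\varepsilon_k^2}\,\big(x_k(t)-c_k\big)+\varepsilon_k\big\langle e_k',x(t)-x(t_k')\big\rangle. \tag{3.6}$$

The motion along $e_k'$ is free after $t_k'$, with initial speed $\varepsilon_kv_k\sqrt{\rho\rho'}>0$. There are two cases.

- On $[t_k',m_k]$, concavity and (3.4) give $x_k\ge c_k$. Both terms of (3.6) are nonnegative.
- For $t\ge m_k$, the first term is at least $-8v_k$, by (3.3) for $k$ and $k+1$. The second term is at least $\varepsilon_k^2v_ke^{-K}T_k/4=8v_k$.

So wall $k$ never acts again, and the curve solves (1.3). The conclusion follows from (3.5) and $\sum1/T_k<+\infty$. ∎

Call $\gamma$ *log-periodic* if $\Lambda\gamma(\Lambda t)=\gamma(t)$ for some $\Lambda>1$ and all $t\ge t_0$. Such a damping satisfies $\gamma\asymp1/t$, and $p$ grows like a power of $t$.

**Theorem 3.2.** *Let $\beta>0$.*

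- (a) *There are a $C^\infty$ damping satisfying* (F$_\beta$) *with $\int^\infty\gamma=+\infty$, and a problem (3.2), such that for every $\delta$ some trajectory satisfies*
$$\limsup_{t\to+\infty}p(t)^{1/2}G(t)>0 .$$
- (b) *For every $\eta>0$, the same holds for a log-periodic damping, with $p^{1/2+\eta}$ in place of $p^{1/2}$.*

*Proof.* Let $\Gamma=\int_s^t\gamma\le1$ and $\xi=(\tau-s)/(t-s)$. Expanding the integrands in $I_\pm$ gives

$$I_\pm=\frac{(t-s)^2}2\Big(1\pm\int_s^t2\xi(1-\xi)\gamma(\tau)\,d\tau+O(\Gamma^2)\Big).$$

By (3.1),

$$\ln r(s,t)=-\int_s^t(1-2\xi)^2\gamma(\tau)\,d\tau+O(\Gamma^2). \tag{3.7}$$

Take integers $5\le N_1\le N_2\le\cdots$, and put $t_1=t_0$ and $t_{k+1}=N_kt_k$. Choose a smooth nondecreasing function $S$ such that

- $S=N_kT_k$ on $[t_k,\ t_k+\frac34T_k]$;
- $S=N_{k+1}T_{k+1}$ on $[t_k+(\frac34+\frac1{N_k})T_k,\ t_{k+1}]$.

Set $\gamma=1/(\beta t+S)$. The derivative of $1/\gamma$ is at least $\beta$, which is (F$_\beta$). Proposition 3.1 applies with $K=1$.

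On the first three quarters of $[t_k,t_{k+1}]$, we have $\gamma=(1+O(1/N_k))/(N_kT_k)$, with a constant depending on $\beta$. On the last quarter, the integral of $\gamma$ is at most $2N_k^{-2}$, because $N_{k+1}T_{k+1}\ge N_k^2T_k$.

Since $\int_0^{3/4}(1-2\xi)^2d\xi=\frac3{16}$, formula (3.7) gives

$$\Gamma_k:=\int_{t_k}^{t_{k+1}}\gamma=\frac3{4N_k}+O(N_k^{-2}),\qquad \ln r(t_k,t_{k+1})^2=-\tfrac12\Gamma_k+O(N_k^{-2}).$$

For (a), take $N_k=k+4$. Then $\sum\Gamma_k=+\infty$ and $\prod_{k<n}r(t_k,t_{k+1})^2\asymp p(t_n)^{-1/2}$.

For (b), take $N_k=N$ and choose $S$ with $S(Nt)=NS(t)$. Then $\ln r(t_k,t_{k+1})^2=-(\frac12+O(1/N))\Gamma_k$, and it suffices to take $N$ large. ∎

**Corollary 3.3.** *Fix $\beta>0$. Call $\vartheta$ admissible if every $C^1$ damping satisfying* (F$_\beta$) *and $\int^\infty\gamma=+\infty$ has an extrapolation for which $G=O(p^{-\vartheta})$ along all trajectories of all problems (1.1) in Hilbert spaces. Then $\vartheta$ is admissible if and only if*

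$$\vartheta\le\min\{2\beta,\tfrac12\}.$$

*Proof.* Sufficiency follows from Theorem 2.1, applied with $\min\{\beta,\frac14\}$. Theorem 3.2 shows that $\vartheta\le\frac12$ is necessary.

For $\beta<\frac14$, we use the power example of [5]. Take $\gamma=\alpha/t$ with $\alpha=1/\beta$, and let $0<\eta<\alpha-1$. The function $x=t^{-\eta}$ solves (1.3) for the convex function with

$$\varphi'(x)=\eta(\alpha-1-\eta)\,x|x|^{2/\eta},\qquad\varphi(0)=0.$$

Along it, $\varphi\asymp t^{-2-2\eta}\asymp p^{-2\beta(1+\eta)}$. Embedding this example in (3.2) and letting $\eta\to0$ gives $\vartheta\le2\beta$. ∎

**Remark 3.4.** Up to time $t_{n+1}$, the curve of Proposition 3.1 stays in the span of $2n+1$ basis vectors. Restricting $\varphi$ to these spans gives Euclidean problems with the same initial data and the same Lipschitz bound. Thus (F$_\beta$) admits no dimension-free estimate like Theorem 2.1(a) with an exponent above $\frac12$, even for Euclidean problems.

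The two bounds meet for a concrete reason. In the weak damping limit, $Q_0$ vanishes along the parabola $\xi(4-3\xi)$, and $\xi=1$ lies three quarters of the way through its flight. This is where the damping drops in Theorem 3.2.

We next show that, for the exponent $\frac23$ and log-periodic dampings, the second-order condition cannot be weakened at all.

**Theorem 3.5.** *Let $\gamma$ be a log-periodic $C^2$ damping.*

- (a) *If $\ddot\gamma\ge\frac29\gamma^3$ everywhere and $\delta=3/(2\gamma)$, then $G=O(p^{-2/3})$ along all trajectories of all problems (1.1).*
- (b) *If $\ddot\gamma<\frac29\gamma^3$ at one point, there are $\eta>0$ and a problem (3.2) such that, for every $\delta$, some trajectory satisfies*
$$\limsup_{t\to+\infty}p(t)^{2/3-\eta}G(t)>0 .$$

*Proof.* Put $\Delta=\frac29\gamma^3-\ddot\gamma$ and

$$a=p^{2/3},\qquad d=\gamma\dot a-\ddot a=a\big(\tfrac29\gamma^2-\tfrac23\dot\gamma\big).$$

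Then $\dot d=\frac23a\Delta$, and (2.2) becomes

$$\dot{\mathcal E}=-\dot a\,\mathcal B+\tfrac13a\Delta\|u\|^2. \tag{3.8}$$

(a) This is the argument of [9]. The damping is convex and tends to zero, so it is nonincreasing. Lemma A.1 gives (F$_{1/3}$), which is equivalent to $ad\ge\dot a^2$. With $\bar w=0$, we obtain $aG\le\mathcal E\le\mathcal E(t_0)$.

(b) The computation leading to (3.8) also applies to the projectile, with potential $qu$, $J=0$ and $\mathcal B=0$. Integrating over the flight gives

$$\frac{a(t)}{a(s)}\,r(s,t)^2=1+\frac2{3a(s)}\int_s^ta\,\Delta\,u^2. \tag{3.9}$$

The projectile has speed at most $1$, so $0\le u\le t-s$. Hence the right side of (3.9) is $1+O((t-s)^3)$, uniformly on compact time intervals. It exceeds $1$ when $\Delta>0$ on $[s,t]$.

Choose an interval $[\sigma_0,\sigma_1]$ on which $\Delta>0$, with $\sigma_1<\Lambda\sigma_0$. Divide $[\sigma_1,\Lambda\sigma_0]$ into $j$ equal parts. The product of the factors (3.9) over these parts is $1+O(j^{-2})$. For $j$ large, the product over the whole partition of $[\sigma_0,\Lambda\sigma_0]$ therefore exceeds $1$.

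Extend the partition by repeated multiplication by $\Lambda$. The factors (3.9) and the ratio $p(\Lambda t)/p(t)$ are invariant under this dilation. Hence, for some $c,\eta>0$,

$$\prod_{k<n}r(t_k,t_{k+1})^2\ge c\,p(t_n)^{-2/3+\eta}.$$

The lengths $T_k$ grow at a geometric rate, and $T_k\gamma$ is uniformly bounded on $[t_k,t_{k+1}]$. Proposition 3.1 completes the proof. ∎

We apply this theorem to two perturbations of Nesterov's damping.

**Corollary 3.6.** *In each case below, there are $\eta>0$ and a problem (3.2) such that, for every $\delta$, some trajectory violates the stated bound.*

- (a) *For $\gamma=(3+\varepsilon\sin\ln t)/t$ with any $\varepsilon\in(0,3)$, the bound $G=O(t^{-2+\eta})$.*
- (b) *For $\gamma=(\alpha+\omega^{-3/2}\sin(\omega\ln t))/t$ with $0<\alpha<3$ and $\omega$ sufficiently large, the bound $G=O(t^{-2\alpha/3+\eta})$. This damping satisfies* (F$_{1/3}$).

*Proof.* For $\gamma=h(\ln t)/t$, we have

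$$t^3\Delta=\tfrac29h^3-2h+3h'-h''.$$

At a maximum of $h$, this is positive in both cases. In (a), the reason is that $h>3$ and $h''\le0$. In (b), it is that $-h''=\sqrt\omega$. Moreover, $p\asymp t^3$ in (a) and $p\asymp t^\alpha$ in (b). Apply Theorem 3.5(b) and decrease $\eta$.

Finally, (F$_{1/3}$) reads $h'\le h-h^2/3$, which holds in (b) for large $\omega$. ∎

## 4. The finite-dimensional case

The examples of Section 3 need infinitely many directions of escape. In a fixed finite dimension, the extrapolation $3/(2\gamma)$ of [9] recovers the exponent $2\beta$ up to an arbitrarily small loss.

**Theorem 4.1.** *Suppose that all spaces in (1.1) are finite-dimensional. Let $\gamma\in C^1$ satisfy* (F$_\beta$) *with $0<\beta\le\frac13$, let $\int^\infty\gamma=+\infty$, and let $\delta=3/(2\gamma)$. Then, for every trajectory and every $\tau\in(0,\beta)$,*

$$G(t)+\|\dot w(t)\|^2+\|Ax(t)+By(t)-b\|=O(p(t)^{-2\tau}).$$

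*Proof.* In this proof, a prime denotes $\gamma^{-1}d/dt$. Put

$$\zeta=-\dot\gamma/\gamma^2\ge\beta,\qquad \theta=\tfrac23\gamma,\qquad V=\dot w,\qquad \bar X=\theta(w-\bar w),\qquad \bar Z=\bar X+V .$$

We omit the bars when $\bar w=0$. From (2.1) and convexity,

$$\bar X'=-\zeta\bar X+\tfrac23V,\qquad \big(G_{\bar w}+\tfrac12\|\bar Z\|^2\big)'\le-\tfrac23G_{\bar w}-\big\langle\bar Z,\zeta\bar X+\tfrac13V\big\rangle. \tag{4.1}$$

For $\sigma\in[0,\beta)$, let $k=\frac12-\frac32\sigma>0$ and

$$H_\sigma=G+\tfrac12\|Z\|^2+\tfrac k2\|X\|^2.$$

Expand (4.1) and discard the terms $-(\frac23-2\sigma)G$ and $-(\frac13-\sigma)\|V\|^2$. This gives

$$H_\sigma'+2\sigma H_\sigma\le-(\zeta-\sigma)\big(\langle X,V\rangle+(1+k)\|X\|^2\big). \tag{4.2}$$

**Step 1: a rough bound.** For $\sigma=0$, the right side of (4.2) equals $-\zeta(\langle X,Z\rangle+\frac12\|X\|^2)$. It is at most $\frac34\zeta H_0$, because $\|X\|\|Z\|\le\frac38\|Z\|^2+\frac{11}{16}\|X\|^2$. Hence $\gamma^{3/4}H_0$ is nonincreasing, and

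$$\Theta(t):=1+\max_{[t_0,t]}H_0=O(\gamma(t)^{-3/4}).$$

**Step 2: the multiplier.** Suppose that a nonincreasing $C^1$ function $R$ bounds $\|\bar X\|$, $\|\bar Z\|$ and $\|V\|$ on an interval. Put

$$\mathcal K=G_{\bar w}+\tfrac12\|\bar Z\|^2+R\|\bar X\|.$$

By (4.1), $\|\bar X\|'\le-\zeta\|\bar X\|+\frac23R$ almost everywhere. The terms containing $\zeta$ cancel, and we obtain

$$\mathcal K'\le-\tfrac23\mathcal K+2R^2. \tag{4.3}$$

Apply this on $[t_0,t]$, with $\bar w=(\bar z,0)$, $\|\bar z\|\le1$, and the constant $R=C\sqrt{\Theta(t)}$. Then $\mathcal K(t)\le C\Theta(t)$. Since $G_{\bar w}=G-G(\bar w)-\langle\bar z,M^*\nu\rangle$, maximizing over $\bar z$ gives $\|M^*\nu\|\le C\Theta$.

**Step 3: directions of escape.** Let $\Psi(w)=G(w)+\|M^*\nu\|$, and let $\mathcal C$ be the cone of Lemma A.2. Along the trajectory, $\Psi\le C\Theta$.

If $h\in\mathcal C$, then $Jh=0$. Also $\langle\nabla G,h\rangle\le0$ everywhere, because the convex function $G$ vanishes on the ray through $h$. By (2.1), $p\langle V,h\rangle$ is nondecreasing. Hence

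$$\langle V,h\rangle\ge-\|V(t_0)\|\,\|h\|/p.$$

Take for $h$ a point of $\mathcal C$ nearest to $w(t)$, so that $\|h\|\le2\|w(t)\|$. For each $\varepsilon>0$, Lemma A.2 then gives

$$-\langle w,V\rangle\le\frac{2\|V(t_0)\|\,\|w\|}{p}+\big(\varepsilon\|w\|+C_\varepsilon\Theta\big)\|V\|. \tag{4.4}$$

**Step 4: the rate.** Put $W=(1+p^{2\sigma}H_\sigma)^{1/2}$ and $\omega=p^\sigma\theta$. Then $\dot\omega=-\gamma(\zeta-\sigma)\omega\le0$. Moreover, $p^\sigma\|V\|\le KW$ for a constant $K=K(\sigma)$.

By (4.2), $2W\dot W\le-|\dot\omega|\,p^\sigma\langle w,V\rangle$. Since $p^{\sigma-1}\to0$ and $W\ge1$, inequality (4.4) gives, for large $t$,

$$\dot W\le K|\dot\omega|\big(\varepsilon\|w\|+C_\varepsilon\Theta\big).$$

The function $N=W+K\varepsilon\omega\|w\|$ therefore satisfies, for almost all large $t$,

$$\dot N\le K^2\varepsilon\,\gamma N+KC_\varepsilon|\dot\omega|\,\Theta. \tag{4.5}$$

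First take $\sigma=0$. By Step 1, $|\dot\omega|\Theta=O(|\dot\gamma|\gamma^{-3/4})$, which is integrable. Gronwall's inequality gives $N=O(p^{K^2\varepsilon})$. As $\varepsilon$ is arbitrary, $\Theta=O(p^\eta)$ for every $\eta>0$.

Now take $\sigma\in(\tau,\beta)$. We have $\int_{t_0}^t|\dot\omega|\Theta\le\omega(t_0)\Theta(t)$. Thus (4.5) gives $W=O(p^\eta)$ for every $\eta>0$. Hence $H_\sigma=O(p^{-2\tau})$, which bounds $G$, $\|X\|^2$ and $\|V\|^2$.

Finally, $\theta=O(p^{-\beta})$ by (F$_\beta$). We may therefore apply (4.3) with $\bar w=(0,\bar\nu)$, $\|\bar\nu\|\le1$, and $R=Cp^{-\tau}$. Since $2\tau<\frac23$, we get $\langle\bar\nu,Mz\rangle\le\mathcal K\le Cp^{-2\tau}$, uniformly in $\bar\nu$. This proves the feasibility estimate. ∎

**Remark 4.2.** Consider the damping of Corollary 3.6(b), with $\delta=3/(2\gamma)$. Every finite-dimensional problem converges at the rate $O(t^{-2\alpha/3+\varepsilon})$ for all $\varepsilon>0$. One smooth problem in $\ell^2$ does not. The loss in Theorem 4.1 is an arbitrarily small power of $p$, and we do not know whether $\tau=\beta$ is allowed there.

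## 5. Conclusion

We have determined how far the second-order condition of [3, 9] can be replaced by its first-order consequence.

In Hilbert spaces, the replacement costs nothing for $\beta\le\frac14$, provided that the extrapolation is averaged as in (2.3). For $\beta>\frac14$, the best guaranteed exponent stays at $\frac12$, whatever the extrapolation. Among log-periodic $C^2$ dampings, the second-order condition with $\beta=\frac13$ exactly characterizes the rate $p^{-2/3}$ in Hilbert spaces.

In finite dimension, the first-order condition retains every exponent below $\min\{2\beta,\frac23\}$, but no exponent above $\frac12$ has a dimension-free constant. We leave open whether a rule $\delta=1/(\beta_0\gamma)$ can replace (2.3) in Theorem 2.1.

## Appendix A. Some auxiliary results

**Lemma A.1** ([3, Theorem 2.1]; see also [9, Lemma A.1]). *Let $\gamma:[t_0,+\infty)\to(0,+\infty)$ be nonincreasing and of class $C^2$. If $\ddot\gamma\ge2\beta^2\gamma^3$ for some $\beta>0$, then $\dot\gamma\le-\beta\gamma^2$.*

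The second lemma is a standard recession argument. It is the essential use of finite dimension in Theorem 4.1.

**Lemma A.2.** *Let $\Psi:\mathbb R^n\to[0,+\infty)$ be convex with $\Psi(0)=0$, and let*

$$\mathcal C=\{h:\Psi(th)=0\text{ for all }t\ge0\}.$$

*For every $\varepsilon>0$, there is $C_\varepsilon$ such that*

$$\operatorname{dist}(w,\mathcal C)\le\varepsilon\|w\|+C_\varepsilon(1+\Psi(w))\qquad\text{for all }w .$$

*Proof.* The set $\mathcal C$ is a closed cone containing $0$. If the claim fails, there are points $w_j$ with

$$\|w_j\|\ge\operatorname{dist}(w_j,\mathcal C)>\varepsilon\|w_j\|+j(1+\Psi(w_j)).$$

Along a subsequence, $w_j/\|w_j\|\to h$, and $\operatorname{dist}(h,\mathcal C)\ge\varepsilon$. For fixed $t\ge0$ and large $j$, convexity gives

$$\Psi(tw_j/\|w_j\|)\le t\,\Psi(w_j)/\|w_j\|\le t/j.$$

Hence $h\in\mathcal C$, a contradiction. ∎
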